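# When You Cannot Reset: Optimal Average-Reward Learning via Side Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

In many control problems, one decision reveals the outcomes of others. A directed feedback graph on state-action pairs describes such side observations, and a basic question is whether regret is governed by its independence number $\alpha$ or by the size $\mu$ of its largest acyclic subgraph, which can be far larger. The question has been studied for bandits and for episodic problems. We answer it for Markov decision processes that are never reset. For a communicating process with diameter $D$, bias span $H$, and at most $J$ successors per pair, we obtain regret $\tilde O(\sqrt{\alpha HT}+\mu JD)$ over $T$ steps. The algorithm knows neither the graph nor any of $\alpha,\mu,H,D$. We show that the first term is optimal and that an additive $\mu D$ is unavoidable even when $\alpha=1$. For bounded $J$, the minimax regret at diameter $D$ is therefore $\tilde\Theta(\min\{T,\sqrt{\alpha DT}+\mu D\})$ at every horizon. Without a bound on the diameter, $\mu$ enters the leading term.

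## Introduction

Warehouses, service systems, and maintenance schedules run continuously. Their operators must learn a good policy along a single trajectory, and each experiment determines where the next one starts. Without further structure, the regret of this task is of order $\sqrt{HSAT}$, where $S$ and $A$ count states and actions and $H$ is the span of the optimal bias (Jaksch, Ortner, and Auer 2010; Zhang and Ji 2019).

The operator often sees more than the transition that took place. A day of sales at a high stock level shows what would have happened at every lower level. Dann et al. (2020) model such information by a directed graph on state-action pairs. For episodic problems, they prove an upper bound in terms of the maximum acyclic subgraph (mas) number $\mu$ and a lower bound in terms of the independence number $\alpha$. The two are far apart for nested feedback. In the stock example $\alpha=1$, while $\mu$ is the number of stock levels. Wen, Han, and Zhou (2024) show that $\mu$ is necessary when an adversary chooses the initial states.

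A continuing system has neither free resets nor an adversary who moves it, so these results do not determine its regret. Cutting the trajectory into episodes of length $n$ and applying the bound of Dann et al. gives $\tilde O(\sqrt{\mu nT}+\mu Jn^2+HT/n)$, which is of order $T^{2/3}$ at best. To our knowledge, no $\sqrt T$ bound in terms of either graph parameter was known for general communicating processes.

Our approach comes from the work of Zheng, Shroff, and Mohapatra (2017) on timing security updates. They measure an update period by its *relative loss*, the excess over what the optimal rate would charge for the same duration. In each stage they play only the longest period that still looks good, since it reveals all the others. We replace periods by random excursions that end once they have used a fixed amount of estimated relative loss, in expectation. Good policies then run for a long time and bad ones stop early. There is no longest excursion in general. We show that a slightly concave exploration objective selects one that does the same job, without knowledge of the graph.

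We make two contributions.

- We give an algorithm with regret $\tilde O(\sqrt{\alpha HT}+\mu JD)$ for every communicating process and every unknown directed feedback graph. Observations made in the same step may be arbitrarily dependent.
- We prove lower bounds of order $\sqrt{\alpha HT}$ and $\min\{T,\mu D\}$. We also show that regret can be of order $\sqrt{\mu T}$ with $\alpha=H=1$ if the diameter is unrestricted.

Thus $\alpha$ determines the long-run rate, and $\mu$ determines a one-time cost of learning to move around. Our bounds are for expected regret, and the algorithm takes $T$ and an upper bound on $J$ as inputs. We do not know whether the factor $J$ in the additive term is necessary.

## Related Work

Feedback graphs were introduced for bandits by Mannor and Shamir (2011). The independence number governs bandit regret on directed graphs (Alon et al. 2017), and in the stochastic case the graph need not be known (Cohen, Hazan, and Koren 2016). The mas number appears once contexts are adversarial (Han, Zhou, and Weissman 2020; Wen, Han, and Zhou 2024). For average-cost problems, the closest work is that of Zhang et al. (2025). They assume a known information order on a class of *policies* and bound regret by the width of that order. We assume structure only on state-action pairs and compete with all policies. Which policies reveal which others then depends on the unknown dynamics.

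Without side observations, the optimal leading term was obtained by Zhang and Ji (2019), and by a tractable algorithm by Boone and Zhang (2024). Several of our tools have precedents. Relative losses for actions of unequal duration go back to György et al. (2007). Our warm-up follows the explore-or-certify principle of Kearns and Singh (2002), with a counting argument like that of Dann et al. Tarbouriech et al. (2021) collect samples by travelling to chosen states, and Hazan et al. (2019) explore by maximizing a concave function of visit frequencies. Allowing less accuracy for worse policies follows Agarwal et al. (2014). The error decomposition in Lemma 4 follows Azar, Osband, and Munos (2017).

## Model

Consider a Markov decision process (MDP) with $S$ states and $A$ actions, started in an arbitrary state. Let $X$ be the set of state-action pairs. Playing $x=(s,a)$ gives a reward in $[0,1]$ with mean $r(x)$ and a next state with law $P(\cdot\mid x)$, supported on at most $J$ states. Both $r$ and $P$ are unknown. The diameter is at most $D$, where $D\ge1$. That is, any state can be reached from any other in at most $D$ expected steps.

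For a function $v$ on states, write $v(x)=v(s)$. Let $Pv(x)$ and $\mathrm{Var}_Pv(x)$ be the mean and variance of $v$ at the next state, and let $\mathrm{sp}(v)=\max v-\min v$. The optimality equation
$$\rho^*+h^*(s)=\max_a\,(r+Ph^*)(s,a)$$
has a solution, and $\rho^*\in[0,1]$ is the optimal average reward (Puterman 1994). Fix a solution and put $H=\max\{1,\mathrm{sp}(h^*)\}$. Summing $h^*\ge Ph^*-1$ along a fastest route between two states gives $H\le D$. The relative loss of a pair is
$$\Delta=\rho^*+h^*-r-Ph^*\in[0,1+H].$$
With $x_t$ the pair played at step $t$, the regret $R_T=T\rho^*-\mathbb E\sum_{t\le T}r(x_t)$ satisfies
$$\Big|R_T-\mathbb E\sum_{t\le T}\Delta(x_t)\Big|\le \mathrm{sp}(h^*).\tag{1}$$

**Side observations:** There is a fixed, unknown directed graph on $X$ containing all self-loops. After playing $x_t$, the learner receives a reward and next-state sample for each $x$ with $x_t\to x$. Given the past and $x_t$, each sample has the correct law. The sample for $x_t$ is the actual transition. We make no assumption about the joint law of simultaneous samples.

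Ignoring self-loops, $\alpha$ is the size of the largest set of pairs that spans no edge, and $\mu\ge\alpha$ is the size of the largest set that spans no directed cycle. The security problem of Zheng et al. with integer periods is an example with $\alpha=1$. The state is the age of the key, the outcome of waiting is always known, and an update reveals the loss of updating at every earlier age.

**Flows:** A *run* consists of an initial distribution, a policy, and a stopping rule. The last two may use the run's own states and actions and independent randomness. If a run has finite expected length, its vector $d$ of expected visits to pairs satisfies
$$|\langle d,v-Pv\rangle|\le\mathrm{sp}(v)\quad\text{for all }v,\tag{2}$$
by optional stopping. We call any $d\ge0$ satisfying (2) a *flow*, and write $|d|=\sum_xd(x)$. Every positive multiple of a stationary distribution of a stationary policy is also a flow.

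If $v$ takes values in $[0,b]$, then $\mathrm{Var}_Pv\le (Pv^2-v^2)+2b(v-Pv)_+$. Applying this to $\max v-v$ shows that every flow satisfies
$$\langle d,\mathrm{Var}_Pv\rangle\le b^2+2b\langle d,(Pv-v)_+\rangle\quad\text{whenever }\mathrm{sp}(v)\le b.\tag{3}$$
Let $\sigma^2=1+\mathrm{Var}_Ph^*$. Using $Ph^*-h^*\le1$ in (3), and using (2), we get
$$\langle d,\sigma^2\rangle\le H^2+3H|d|,\qquad \langle d,\Delta\rangle\le|d|+H.\tag{4}$$

## Optimal Learning without Resets

We first give the algorithm and its regret bound, and then the lower bounds.

### Upper Bound

Set $L=2\log(3SAT)$, $\Gamma=2JL$, and $p=1-1/L\ge1/2$. Let $\kappa>0$ be a sufficiently small absolute constant. The letter $C$ denotes absolute constants that do not depend on $\kappa$, whereas $O(\cdot)$ may depend on $\kappa$.

Let $N(x)$ be the number of samples of $x$ received so far, including side observations. The *weight* of $x$ is $w(x)=1/(1+N(x))$. Let $\hat r,\hat P$ be the empirical model, in which an unobserved pair has reward zero and stays in place.

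---

**Algorithm 1: Stagewise exploration by relative loss**

**Input:** The horizon $T$ and the support bound $J$.

**Initialization:** Run Algorithm 2 to obtain $\ell$. Set $B=2\ell$.

**For** stages $m=0,1,2,\dots$, with $\varepsilon=2^{-m}$:

1. **Estimation:** Freeze $\hat r,\hat P$ for this stage. Solve their optimality equation for $(\hat\rho,\hat h)$. Set $M=0$ and
$$\hat\Delta=\hat\rho+\hat h-\hat r-\hat P\hat h,\qquad k=\frac{\varepsilon+\hat\Delta}{2B},$$
$$\hat\sigma^2=1+\mathrm{Var}_{\hat P}\hat h,\qquad \tau=\frac{\kappa}{\Gamma+L\hat\Phi(\hat\sigma^2)/B^2}.$$
2. **Exploration:** While $\hat\Phi(w)>\tau$, perform a *round*:
   - Set $w^\circ=w$. Let $d^\circ$ maximize $\sum_x(d(x)w^\circ(x))^p$ over $d\in\mathcal K$.
   - Make trips with $d^\circ$, updating $w$ and increasing $M$ by one after each. End the round when the pairs with $w\le w^\circ/2$ account for at least half of $\langle d^\circ,w^\circ\rangle$.
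   - If $B(M+1)>\varepsilon T$ when a trip is about to start, *commit* instead: play actions with $\hat\Delta=0$ until step $T$.

---

We now define the remaining terms in Algorithm 1. An *excursion* is a run, with any initial distribution and any policy, that stops with probability $k(x)$ after playing $x$. For $f\ge0$ on $X$, let $\Phi(f)$ be the largest expected total of $f$ over an excursion under $P$. Let $\hat\Phi(f)$ be the same quantity under the frozen $\hat P$.

The visit vectors of excursions under $\hat P$ form the polytope $\mathcal K$ of all $d\ge0$ for which
$$\nu_d(s)=\sum_ad(s,a)-\sum_xd(x)(1-k(x))\hat P(s\mid x)$$
is a probability distribution. A vector $d\in\mathcal K$ is realized by starting from $\nu_d$ and playing $a$ in $s$ with probability proportional to $d(s,a)$.

A *trip* with $d$ draws a state from $\nu_d$, travels to it, and performs this excursion. To travel, the learner repeats the $\ell$-step policy that maximizes the $\hat P$-probability of reaching the state, until it arrives. Both parts of a trip will cost $O(B)$ relative loss, so travel changes the regret only by a constant factor.

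The warm-up uses fictitious *alarms*. At level $\beta>0$, an alarm rings with probability $\min\{1,w(x)/\beta\}$ after $x$ is chosen and before its transition. Alarms do not affect the dynamics. The weights are held fixed when alarm probabilities are computed.

---

**Algorithm 2: Warm-up**

Set $\ell=1$ and $\beta=\kappa/\Gamma$. Repeat the following with the current $\hat P$ and $w$.

1. Find the policy that maximizes the $\hat P$-probability of an alarm within $2\ell$ steps from the current state. If that probability is at least $1/8$, follow the policy for a *block* of $2\ell$ steps.
2. Otherwise, if under $\hat P$ every state can be reached from every state within $\ell$ steps with probability at least $2/3$, return $\ell$.
3. Otherwise, double $\ell$.

---

If inaccurate estimates make an instruction undefined, the learner acts arbitrarily. For the analysis we let the process continue past step $T$. We begin with three supporting lemmas, whose proofs are in the Appendix.

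**Lemma 1.** *With probability at least $1-1/T$, the following hold for all pairs and all times up to $T$:*
$$\sum_{s'}\Big(\sqrt{\hat P(s'\mid x)}-\sqrt{P(s'\mid x)}\Big)^2\le\Gamma w(x),\tag{5}$$
$$|\hat r-r|+|(\hat P-P)h^*|\le3\sqrt{L\sigma^2w}+2HLw.\tag{6}$$
*Moreover, (5) implies that for every $v$,*
$$|(\hat P-P)v|\le2\sqrt{\Gamma w\,\mathrm{Var}_Pv}+\Gamma w\,\mathrm{sp}(v),\tag{7}$$
$$\mathrm{Var}_{\hat P}v\le2\,\mathrm{Var}_Pv+2\Gamma w\,\mathrm{sp}(v)^2,\tag{8}$$
*and (8) also holds with $P$ and $\hat P$ exchanged.*

Call a time $t\le T$ *clean* if (5) and (6) hold for the data available at every time up to $t$.

**Lemma 2.** *Fix $\hat P,w$ satisfying (5), and a run that ends almost surely in both models.*

*(a) Cut the run at its first alarm of level $\beta$. Its laws under $P$ and $\hat P$ are then within total variation distance $\sqrt{\Gamma\beta}$.*

*(b) If its expected total weight under $P$ is at most $W$, the laws of the whole run are within distance $2(\Gamma W)^{1/3}$.*

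For a flow $d$, write $\|d\|_\varepsilon=B+\langle d,\varepsilon+\Delta\rangle$. We say that $w$ is *$\varepsilon$-sufficient* if every flow satisfies
$$\langle d,w\rangle\Big(\Gamma B\|d\|_\varepsilon+L\langle d,\sigma^2\rangle\Big)\le\sqrt\kappa\,\|d\|_\varepsilon^2.\tag{9}$$
This is the invariant maintained by the stages. It asks for fewer samples along flows with larger relative loss.

**Lemma 3.** *The expected number of warm-up blocks that begin at clean times is $O(\mu L\Gamma)$, and each has at most $16D$ steps. If the warm-up ends at a clean time, then $H\le B\le16D$ and the weights are $1$-sufficient. Furthermore, the model $\hat P$ at that time or any later clean time has diameter at most $B$, and travel planned with it takes at most $B$ expected steps under $P$.*

In Lemmas 4, 5, and 7, we fix a stage that begins at a clean time with $\varepsilon$-sufficient weights $w_0$. Lemma 3 gives $\mathrm{sp}(\hat h)\le B$, so $0\le\hat\Delta\le1+B$. Since $B\ge2$, we have $0<k\le1$. Let $z=\hat h-h^*$, which has span at most $2B$.

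**Lemma 4.** *Every flow satisfies*
$$|\langle d,\hat\Delta-\Delta\rangle|\le3B+\tfrac12\langle d,\varepsilon+\Delta\rangle,\qquad\langle d,\mathrm{Var}_Pz\rangle\le5B\|d\|_\varepsilon.\tag{10}$$

*Proof.* Put $\delta=\hat\rho-\rho^*$ and $\theta=\kappa^{1/4}$, and omit the subscript of $\|d\|_\varepsilon$. By the definitions,
$$\hat\Delta-\Delta=\delta+(z-Pz)-\eta,\qquad \eta=(\hat r-r)+(\hat P-P)h^*+(\hat P-P)z.\tag{11}$$
Let $E=\langle d,|\eta|\rangle$. By (6), Cauchy–Schwarz, and (9), the first two terms of $\eta$ contribute at most $4\theta\|d\|$ to $E$. By (7),
$$|(\hat P-P)z|\le\frac{\theta}{B}\mathrm{Var}_Pz+\Big(\frac1\theta+2\Big)B\Gamma w_0.$$
Using (9) again gives $E\le7\theta\|d\|+\theta\langle d,\mathrm{Var}_Pz\rangle/B$.

Since $\hat\Delta\ge0$, equation (11) gives $(Pz-z)_+\le\Delta+|\delta|+|\eta|$. Hence (3) yields
$$\langle d,\mathrm{Var}_Pz\rangle\le4B\big(\|d\|+|\delta||d|+E\big).\tag{12}$$
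For $\theta\le1/120$, the last two bounds imply $E\le\frac1{10}(\|d\|+|\delta||d|)$. Now (2) and (11) give
$$\big|\langle d,\hat\Delta-\Delta\rangle-\delta|d|\big|\le2B+\tfrac1{10}\big(\|d\|+|\delta||d|\big).\tag{13}$$

Apply (13) to $\lambda\nu$, where $\nu$ is a stationary distribution under $P$. Dividing by $\lambda$ and letting $\lambda\to\infty$, we obtain
$$|\langle\nu,\hat\Delta-\Delta\rangle-\delta|\le\tfrac1{10}\big(\varepsilon+\langle\nu,\Delta\rangle+|\delta|\big).$$
A policy that uses only pairs with $\Delta=0$ gives $-\delta\le(\varepsilon+|\delta|)/10$. A policy that uses only pairs with $\hat\Delta=0$ gives $\delta\le(\varepsilon+|\delta|)/10$. Therefore $|\delta|\le\varepsilon/9$. Substituting into (12) and (13) proves (10). ∎

**Lemma 5.** *The following hold.*

*(a) The flow of any excursion satisfies $\langle d,\varepsilon+\Delta\rangle\le10B$. Also, $\Gamma\Phi(w_0)\le11\sqrt\kappa$.*

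*(b) Let $d$ and $\hat d$ be the visit vectors of the same excursion under $P$ and $\hat P$. For all $f\ge0$,*
$$\langle\hat d,f\rangle\le\langle d,f\rangle+\hat\Phi(f)/100,\qquad\Phi(f)/2\le\hat\Phi(f)\le2\Phi(f).$$

*(c) $1/\tau=O\big(\Gamma+LH/(B\varepsilon)\big)$.*

*(d) If $\hat\Phi(w)\le\tau$, then $w$ is $\varepsilon/2$-sufficient.*

*Proof.* (a) An excursion stops exactly once, so $\langle d,k\rangle=1$. Equivalently, $\langle d,\varepsilon+\hat\Delta\rangle=2B$. The first claim follows from (10). Thus $\|d\|_\varepsilon\le11B$, and the second follows from (9).

(b) Let $Z$ be the total of $f$ over an excursion. From any step onward, the rest of an excursion is again an excursion. Hence
$$\mathbb EZ^2\le2\,\mathbb E\sum_tf(x_t)\sum_{t'\ge t}f(x_{t'})\le2\Phi(f)\,\mathbb EZ,\tag{14}$$
and likewise for the total $\hat Z$ under $\hat P$. By (a) and Lemma 2(b), the two excursions can be coupled to differ with probability at most $\xi=2(11\sqrt\kappa)^{1/3}$. Cauchy–Schwarz gives
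$$\mathbb E\hat Z-\mathbb EZ\le\sqrt{2\xi}\,\hat\Phi(f),\qquad\mathbb EZ-\mathbb E\hat Z\le\sqrt{2\xi}\,\Phi(f).$$
For small $\kappa$ we have $\sqrt{2\xi}\le1/100$. Maximizing over excursions compares $\Phi$ and $\hat\Phi$.

(c) Let $\psi=\mathrm{Var}_Pz+B^2\Gamma w_0$. By (a) and (10), $\Phi(\psi)\le CB^2$. Inequality (8), together with $\mathrm{Var}(u+v)\le2\mathrm{Var}\,u+2\mathrm{Var}\,v$, gives $\hat\sigma^2\le4\sigma^2+4\psi$ and $\sigma^2\le4\hat\sigma^2+4\psi$. By (b),
$$\hat\Phi(\hat\sigma^2)\le8\Phi(\sigma^2)+CB^2,\qquad\Phi(\sigma^2)\le8\hat\Phi(\hat\sigma^2)+CB^2.\tag{15}$$
Excursions have $|d|\le10B/\varepsilon$, so (4) gives $\Phi(\sigma^2)\le B^2+30HB/\varepsilon$. The claim follows because $L\le\Gamma$.

(d) Fix $f\ge0$. Let $U(s)\in[0,\Phi(f)]$ be the largest expected total of $f$ over an excursion from $s$. The Bellman inequality gives
$$U\ge f+(1-k)PU\ge f+PU-k\Phi(f).$$
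For any flow $d$, (2) and (10) then imply
$$\langle d,f\rangle\le\Phi(f)\big(1+\langle d,k\rangle\big)\le3\Phi(f)\|d\|_{\varepsilon/2}/B.$$
Take $f=w$ and $f=\sigma^2$. The left side of (9), at accuracy $\varepsilon/2$, is at most
$$9\Phi(w)\big(\Gamma+L\Phi(\sigma^2)/B^2\big)\|d\|_{\varepsilon/2}^2\le C\kappa\|d\|_{\varepsilon/2}^2,$$
by (b), (15), and the definition of $\tau$. Finally, $C\kappa\le\sqrt\kappa$ for small $\kappa$. ∎

By Lemmas 3 and 5(d), every stage that begins at a clean time has sufficient weights. It remains to count trips, which is where the independence number enters.

**Lemma 6** (Motzkin and Straus 1965)**.** *If an undirected graph has adjacency matrix $\mathsf A$ and independence number at most $\alpha$, then $y^\top(I+\mathsf A)y\ge(\sum_iy_i)^2/\alpha$ for all $y\ge0$.*

Forgetting edge directions at most doubles the quadratic form. So for every $Q\subseteq X$ and $d\ge0$,
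$$\sum_{x,y\in Q:\ y\to x}d(x)d(y)\ge\frac{d(Q)^2}{2\alpha}.\tag{16}$$

**Lemma 7.** *The expected number of trips of the stage that begin by time $T$ is $O(\alpha L^2/\tau)$.*

*Proof.* We bound the length of a round and then the progress it makes. Define
$$\Psi(w)=\max_{d\in\mathcal K}\sum_x(d(x)w(x))^p.$$
Since $|X|^{1-p}\le e$, every nonnegative vector $y$ on $X$ satisfies
$$\Big(\sum_xy_x\Big)^p\le\sum_xy_x^p\le e\Big(\sum_xy_x\Big)^p.\tag{17}$$
Consequently $\hat\Phi(w)^p\le\Psi(w)\le e\hat\Phi(w)^p$, and in every round
$$\langle d^\circ,w^\circ\rangle\ge\hat\Phi(w^\circ)/e^2\ge\hat\Phi(w^\circ)/8.\tag{18}$$

**Length of a round:** Fix a round that begins by time $T$. Its excursions are independent and identically distributed. Let $d$ be their flow under $P$. Partition $X$ into classes
$$X_j=\{x:2^j\le1/w^\circ(x)<2^{j+1}\},$$
of which at most $L$ are nonempty. For $x\in X_j$, let $Z(x)$ count the steps of one excursion at pairs $y\in X_j$ with $y\to x$. Put $q(x)=\mathbb EZ(x)$.

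Consider a batch of $b=\lceil1000\alpha L/\hat\Phi(w^\circ)\rceil$ trips, and let
$$Q=\{x:b\,q(x)w^\circ(x)<2\}.$$
On $Q\cap X_j$ we have $q<2^{j+2}/b$, so (16) gives $d(Q\cap X_j)\le2^{j+3}\alpha/b$. Summing over classes, $\langle d,w^\circ\mathbf 1_Q\rangle\le8\alpha L/b$. By Lemma 5(b) and (18),
$$\langle d^\circ,w^\circ\mathbf 1_Q\rangle\le0.018\,\hat\Phi(w^\circ)\le0.15\,\langle d^\circ,w^\circ\rangle.$$

Now take $x\notin Q$. Each step counted by $Z(x)$ has weight at least $w^\circ(x)/2$. Thus (14) gives $\mathbb EZ(x)^2\le4q(x)\Phi(w^\circ)/w^\circ(x)$. By Chebyshev's inequality, the batch supplies fewer than $1/w^\circ(x)\le bq(x)/2$ samples of $x$ with probability at most
$$\frac{16\Phi(w^\circ)}{b\,q(x)w^\circ(x)}\le8\Phi(w_0)\le0.1,$$
where the last step uses Lemma 5(a). Otherwise the weight of $x$ is at least halved.

The pairs that the batch fails to halve therefore account for at most a quarter of $\langle d^\circ,w^\circ\rangle$ in expectation. By Markov's inequality, each batch suffices to end the round with probability at least $1/2$. Since $\hat\Phi(w^\circ)\le1$, the round has at most $2b\le C\alpha L/\hat\Phi(w^\circ)$ trips in expectation.

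**Progress of a round:** The polytope $\mathcal K$ contains a strictly positive vector, and $t^p$ has infinite slope at zero. Hence $d^\circ>0$. Put $y=(d^\circ w^\circ)^p$ and $\Psi=\Psi(w^\circ)=\sum_xy(x)$. First-order optimality gives
$$\sum_xy(x)\frac{d(x)}{d^\circ(x)}\le\Psi\quad\text{for all }d\in\mathcal K.$$
Let $w'\le w^\circ$ be the weights at the end of the round. By its stopping rule and (17), the pairs with $w'\le w^\circ/2$ have total $y$-mass at least $\Psi/(2e)$. Since $p/(1-p)\ge1$, Hölder's inequality gives, for every $d\in\mathcal K$,
$$\sum_x(dw')^p\le\Big(\sum_xy\frac d{d^\circ}\Big)^p\Big(\sum_xy\Big(\frac{w'}{w^\circ}\Big)^{\frac p{1-p}}\Big)^{1-p}\le\Psi\Big(1-\frac1{4e}\Big)^{1/L}.\tag{19}$$
Each completed round thus multiplies $\Psi$ by at most $e^{-1/(11L)}$.

A round starts only if $\Psi>\tau^p$. Summing backward from the last round, we have on every trajectory
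$$\sum_{\text{rounds}}\frac1{\hat\Phi(w^\circ)}\le\frac{e^2}\tau\sum_{i\ge0}e^{-i/(11L)}\le\frac{CL}\tau.$$
Together with the conditional bound on the length of each round, this proves the lemma. ∎

We can now bound the regret.

**Theorem 1.** *For every communicating MDP, initial state, and feedback graph, Algorithm 1 satisfies*
$$R_T=O\Big(\sqrt{\alpha HTL^3}+\alpha JDL^4+\mu JDL^2\Big).$$

*Proof.* By Lemma 1, steps that are not clean contribute at most $1+H$ to $\mathbb E\sum_{t\le T}\Delta(x_t)$. Every clean step belongs to a block, trip, or commitment that began at a clean time. Since $\Delta\ge0$, we may charge each of these in full. By (1),
$$R_T\le R_{\rm warm}+R_{\rm trips}+R_{\rm commit}+2H+1,\tag{20}$$
where the first three terms are the corresponding expected totals of $\Delta$.

**First term in (20):** By (4), a block costs at most $17D$ in conditional expectation. Lemma 3 gives $R_{\rm warm}=O(\mu L\Gamma D)$.

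**Second term in (20):** Let $M_m$ count the trips of stage $m$ that begin at clean times. Travel costs at most $2B$ by Lemma 3 and (4). An excursion costs at most $10B$ by Lemma 5(a). Hence $R_{\rm trips}\le12\sum_m\mathbb E[BM_m]$.

The commitment rule ensures $BM_m\le2^{-m}T$. In particular, trips occur only in the at most $L$ stages with $2^m\le T$. Lemmas 5(c) and 7 give
$$\mathbb E[BM_m]=O\big(\alpha L^2\Gamma D+2^m\alpha HL^3\big).$$
Taking the smaller of the two bounds and summing geometric series,
$$\sum_m\mathbb E[BM_m]=O\Big(\alpha L^3\Gamma D+\sqrt{\alpha HTL^3}\Big).\tag{21}$$

**Third term in (20):** Suppose the learner commits at a clean time in stage $m$. The flow of the remaining steps has $\langle d,\hat\Delta\rangle=0$ and $|d|\le T$. By (10) and the commitment rule,
$$\langle d,\Delta\rangle\le6B+\varepsilon T\le7B+BM_m.$$
This happens at most once, so $R_{\rm commit}\le112D+\sum_m\mathbb E[BM_m]$.

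Substituting (21) and $\Gamma=2JL$ into (20) completes the proof. ∎

**Remark 1.** Inequality (19) takes the place of playing the longest period. It says that halving the uncertainty along the selected excursion lowers the largest uncertainty over *all* excursions. For $p=1$, which selects the most uncertain excursion, the inequality gives no decrease.

**Remark 2.** The algorithm never enumerates policies. It uses dynamic programming, linear programming, and one concave maximization in $SA$ variables per round.

### Lower Bounds

The next theorem explains the roles of $\alpha$, $\mu$, and $D$. All its instances have $J=2$ and independent side observations, and the learner may know the graph.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following hold for every learner.*

*(a) Let $G_0$ be any directed graph with self-loops, at least two vertices, and independence number $\alpha$. Let $H_0\ge4$ and $T\ge C\alpha^3H_0$. There is a two-state instance with diameter and bias span at most $H_0$ on which*
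$$R_T\ge c\sqrt{\alpha H_0T}.$$
*Its feedback graph contains $G_0$, has independence number $\alpha$, and has mas number $\mu(G_0)+1$. If $\alpha=1$ or $G_0$ has only self-loops, $T\ge C\alpha H_0$ suffices.*

*(b) For all $\mu\ge3$, $D\ge4$, and $T$, there is an instance with independence number $1$, mas number at most $\mu$, and diameter at most $D$ on which*
$$R_T\ge c\min\{T,\mu D\}.$$

*(c) If $4\mu\le\min\{D,T\}$, there is an instance with independence number $1$, constant $h^*$, mas number $\mu$, and diameter at most $D$ on which*
$$R_T\ge c\sqrt{\mu\min\{D,T\}}.$$

The proof is in the Appendix. Parts (a) and (b) match Theorem 1 as follows.

**Corollary 1.** *Fix a constant $J\ge2$, and let $\mu\ge\max\{3,\alpha\}$ and $D\ge4$. Consider the instances with independence number at most $\alpha$, mas number at most $\mu$, and diameter at most $D$. For every $T$, their minimax regret is*
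$$\min\big\{T,\ \sqrt{\alpha DT}+\mu D\big\}$$
*up to factors polylogarithmic in $SAT$.*

*Proof.* The upper bound follows from Theorem 1, $H\le D$, and $R_T\le T$. If $T<C\alpha D$, then $\sqrt{\alpha DT}=O(\mu D)$, and Theorem 2(b) gives the lower bound. Otherwise combine (b) with (a) for $H_0=D$. Take $G_0$ to be complete on two vertices if $\alpha=1$, and to have $\min\{\alpha,\mu-1\}$ vertices and only self-loops if $\alpha\ge2$. ∎

**Remark 3.** Without side observations, the bias span alone controls regret, however large the diameter. Part (c), with $D=T$ and $\mu$ a small power of $T$, rules out any bound of the form $\tilde O(\sqrt{\alpha HT}+\mathrm{poly}(S,A,H))$. The diameter in Theorem 1 therefore cannot be replaced by the span.

## Appendix

### Proof of Lemma 1

Whether $x$ is observed at step $t$ is determined by $x_t$, so the successive samples of $x$ are i.i.d. Fix $x$ and a sample size $1\le n\le T$. Each of the following fails with probability at most $2e^{-L}$:

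- For a given $s'$, $n\,\mathrm{kl}(\hat P(s'\mid x),P(s'\mid x))\le L$, by Chernoff's bound.
- $|\hat r-r|\le\sqrt{L/(2n)}$, by Hoeffding's inequality.
- $|(\hat P-P)h^*|\le\sqrt{2L\,\mathrm{Var}_Ph^*/n}+2HL/(3n)$, by Bernstein's inequality.

The total failure probability is at most $6S^2ATe^{-L}\le1/T$. Now (5) and (6) follow from $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$, the support bound, and $1/n\le2w$. Both are immediate for unobserved pairs.

Write $g=\sqrt{\hat P}-\sqrt P$, so that $\hat P-P=2g\sqrt P+g^2$. Multiplying by $v(s')-Pv(x)$, summing over $s'$, and applying Cauchy–Schwarz gives (7). Multiplying $\hat P\le2P+2g^2$ by $(v(s')-Pv(x))^2$ and summing gives (8). The argument is symmetric in $P$ and $\hat P$. ∎

### Proof of Lemma 2

(a) Put $b=\Gamma\beta/2$, and assume $b<1$, since otherwise the claim is trivial. The affinity of two laws $\pi,\pi'$ is $\sum_\omega\sqrt{\pi(\omega)\pi'(\omega)}$. We show by induction on $n$ that any cut run of at most $n$ steps has affinity at least $1-b$ between the two models.

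Given the history, the choices of action and of stopping have the same law in both models. We may therefore condition on the first pair $x$. Let $u$ be its alarm probability. If $u=1$, the affinity is $1$. Otherwise, (5) shows that the next-state laws have affinity at least $1-\Gamma w(x)/2=1-bu$. By induction, the affinity of the runs is at least
$$u+(1-u)(1-bu)(1-b)\ge1-b(1-u^2)\ge1-b.$$
The total variation distance is thus at most $\sqrt{1-(1-b)^2}\le\sqrt{\Gamma\beta}$. Letting $n\to\infty$ proves (a).

(b) Couple the cut runs optimally. If they agree and contain no alarm, the whole runs agree. An alarm has probability at most $W/\beta$ under $P$. The distance is therefore at most $\sqrt{\Gamma\beta}+W/\beta$, and we choose $\beta=(W^2/\Gamma)^{1/3}$. ∎

### Proof of Lemma 3

Here $\beta=\kappa/\Gamma$. Take $\kappa$ so small that $\sqrt\kappa$ and $2\kappa^{1/3}$ are at most $\xi=1/100$. All tests considered below occur at clean times.

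**Termination and travel:** Suppose the test in step 1 fails at state $s_0$. By Lemma 2(a), every policy from $s_0$ has true alarm probability at most $1/8+\xi$ within $2\ell$ steps.

Suppose also that either $\ell\ge4D$ or the test in step 2 succeeds. Then every state can be reached from $s_0$ within $\ell$ steps with true probability at least $1/2$. In the first case this follows from Markov's inequality. In the second, Lemma 2(a) gives probability at least $2/3-1/8-\xi$.

Travelling first to $s$ shows that every policy from any state $s$ has alarm probability at most $2(1/8+\xi)\le1/2$ within $\ell$ steps. In particular, $w\le\beta$ everywhere. By the Markov property, $j$ alarms occur within $\ell$ steps with probability at most $2^{-j}$, so the expected number of alarms is at most $1$. Therefore
$$\mathbb E\sum_{t\le\ell}w(x_t)\le\beta\quad\text{for every initial state and policy.}\tag{22}$$
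By Lemma 2(b), the laws of any run of at most $\ell$ steps under $P$ and $\hat P$ are within distance $\xi$. This remains true at later clean times, because weights only decrease.

If $\ell\ge4D$, the true optimal reaching probabilities are at least $3/4$. The empirical ones are then at least $3/4-\xi$, and step 2 returns. Hence $\ell<8D$ throughout.

When step 2 returns, the true optimal reaching probabilities are at least $2/3-\xi$. In any later accurate model they are at least $2/3-2\xi$. A policy optimal for that model truly succeeds with probability at least $2/3-3\xi\ge1/2$. Repeating attempts bounds the true diameter, the empirical diameter, and the expected travel time by $2\ell=B$. It follows that $H\le B\le16D$.

**Sufficiency:** Let $V_i$ be the largest expected total weight in $i$ steps under $P$, and let $U=\ell^{-1}\sum_{i=0}^{\ell-1}V_i$. By (22), $0\le U\le\beta$. Averaging the inequalities $w+PV_i\le V_{i+1}$ gives $w+PU\le U+\beta/\ell$. By (2),
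$$\langle d,w\rangle\le\beta+\beta|d|/\ell\le2\beta\|d\|_1/B.$$
By (4), $\langle d,\sigma^2\rangle\le3B\|d\|_1$. The left side of (9) is therefore at most $2\beta(\Gamma+3L)\|d\|_1^2\le5\kappa\|d\|_1^2$, and $5\kappa\le\sqrt\kappa$.

**Number of blocks:** Let $w_i$ be the weights at the start of block $i$, and let $W_i$ be the total of $w_i$ over that block. We claim that, on every trajectory, the blocks beginning by time $T$ satisfy
$$\sum_i\min\{1,W_i\}\le3\mu L.\tag{23}$$

Fix $j\ge0$. In each block $i$, mark the first $2^j$ steps with $2^j\le1/w_i(x_t)<2^{j+1}$, or all such steps if there are fewer. Let $n_j$ be the total number of marked steps. The left side of (23) is at most $\sum_j2^{-j}n_j$, and at most $L$ terms are nonzero.

For a marked step $t$, fewer than $3\cdot2^j$ earlier marked steps $t'$ have $x_{t'}\to x_t$. Indeed, fewer than $2^{j+1}$ lie in earlier blocks, since each supplied a sample of $x_t$, and fewer than $2^j$ lie in the same block. We can therefore color the marked steps greedily with $3\cdot2^j$ colors so that no step points to a later step of its own color. The pairs of one color are distinct, because of the self-loops, and span no directed cycle. Thus $n_j\le3\cdot2^j\mu$, which proves (23).

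A block that begins at a clean time has true alarm probability at least $1/8-\xi\ge1/10$. That probability is at most the conditional expectation of $\min\{1,W_i/\beta\}\le\min\{1,W_i\}/\beta$. By (23), the expected number of such blocks is at most $30\mu L/\beta$. ∎

### Proof of Theorem 2

**Part (a):** We combine the two-state construction of Jaksch et al. (2010) with the independent-set argument of Mannor and Shamir (2011). The actions are the vertices of $G_0$. Let $I$ be a maximum independent set if $\alpha\ge2$, and any two actions otherwise. Put $n=|I|$.

The states are $0$ and $1$, the reward equals the state, and the process starts at $0$. From state $1$, every action leads to $0$ with probability $1/H_0$. From state $0$, action $a$ leads to $1$ with probability $p_a$. The pairs of state $0$ are connected as in $G_0$, and every pair points to all pairs of state $1$. This graph has the stated parameters.

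In the base instance, $p_a=1/H_0$ on $I$ and $p_a=0$ elsewhere. Instance $i\in I$ raises $p_i$ to $(1+\gamma)/H_0$, where $\gamma=\sqrt{nH_0/(128T)}\le1$. Solving the optimality equation in instance $i$ gives $h^*(1)-h^*(0)=H_0/(2+\gamma)$, so $\Delta(0,a)\ge\gamma/3$ for $a\ne i$. In the base instance, $\Delta(0,a)=1/2$ outside $I$.

Let $N_a$ count the plays of $(0,a)$, and let $\mathbb E_0$ denote expectation in the base instance. If $\alpha\ge2$ and $\mathbb E_0\sum_{a\notin I}N_a>T/n$, the base regret is at least $T/(2n)-H_0$. This suffices when $T\ge C\alpha^3H_0$, and the case cannot occur if $G_0$ has only self-loops.

Otherwise choose $i\in I$ minimizing $\mathbb E_0N_i$. The pair $(0,i)$ is then observed at most $2T/n$ times in expectation. The base process is in state $0$ with probability at least $1/2$ at every step, so $\mathbb E_0\sum_{a\ne i}N_a\ge T/4$.

Each observation of $(0,i)$ contributes at most $2\gamma^2/H_0$ to the relative entropy between the base instance and instance $i$. The total is at most $1/32$. Pinsker's inequality gives $\mathbb E_i\sum_{a\ne i}N_a\ge T/8$. By (1), instance $i$ has regret at least $\gamma T/24-H_0$, which is at least $c\sqrt{\alpha H_0T}$ when $T\ge C\alpha H_0$.

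**Part (b):** Let $m=\lfloor(\mu-1)/2\rfloor$ and $n=D/2-1$. There are $4m$ actions, and the states are ordered as
$$u_1<v_1<\dots<u_m<v_m<g.$$
Put $(s,a)\to(s',a')$ exactly when $s'\le s$. The independence number is $1$. An acyclic set contains at most one pair per state, so the mas number is at most $2m+1$.

The process starts at $u_1$. From $u_j$, every action leads to $v_j$ with probability $1/n$ and otherwise stays. At $v_j$, one secret action leads to $g$, and the others lead to $u_{j+1}$, where $u_{m+1}=u_1$. At $g$, action $j\le m$ leads to $u_j$, and the other actions stay. The reward is $1$ at $g$ and $0$ elsewhere. Thus $\rho^*=1$, and the diameter is at most $2n+2=D$.

Draw the secret actions independently and uniformly. If the learner first reaches $v_j$ without having visited $g$, it has observed no pair of $v_j$. It therefore guesses correctly with probability $1/(4m)$. With probability at least $3/4$, its first $m$ guesses all fail.

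The first sojourn times at $u_1,\dots,u_m$ are geometric with mean $n$, and we may draw them in advance. Each is shorter than $n/4$ with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$, at least $m/2$ of them last $n/4$ steps or more. So with probability at least $1/4$, the learner earns nothing for $\min\{T,mn/8\}$ steps. Since no reward exceeds $\rho^*$, some choice of secrets gives $R_T\ge\frac14\min\{T,mn/8\}$.

**Part (c):** We generate the ordered contexts of Han et al. (2020) and Wen et al. (2024) by a slow Markov chain. Let $n=\min\{D,T\}/(4\mu)\ge1$ and $\gamma=1/(4\sqrt n)$. The states $1,\dots,\mu$ form a cycle. The process starts at $1$ and advances with probability $1/n$ per step, whatever the action.

Each state has two actions with Bernoulli rewards. One, chosen uniformly and independently for each state, has mean $1/2$. The other has mean $1/2-\gamma$. Put $(j,a)\to(j',a')$ exactly when $j'\le j$. Then $\rho^*=1/2$, $h^*=0$ solves the optimality equation, the diameter is at most $\mu n\le D$, and the graph has the stated parameters.

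The state sequence is independent of the rewards and of which actions are better, so we may condition on it. Consider any of the first $\lceil n/4\rceil$ steps of the first sojourn at a state. The learner has fewer than $n/4$ samples of each reward there. The relative entropy between the two possibilities for that state is at most $10\gamma^2n/4=10/64$. By Pinsker's inequality, the learner picks the worse action with probability at least $1/3$.

As in (b), with probability at least $1/2$ there are at least $\mu n/8$ such steps. By Markov's inequality, the first pass around the cycle ends by time $4\mu n\le T$ with probability at least $3/4$. The regret, averaged over instances, is therefore at least
$$\frac14\cdot\frac{\mu n}8\cdot\frac\gamma3=\frac{\sqrt{\mu\min\{D,T\}}}{768}.\qquad∎$$
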